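# Hybrid methods with errors for closed quasi-φ-nonexpansive multivalued mappings: strong convergence, but no prescribed limit in infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether fixed points of closed quasi-φ-nonexpansive multivalued mappings, on a uniformly convex and uniformly smooth Banach space, can be approximated when values are selected arbitrarily and carry unknown summable errors. A penalized inertial hybrid subgradient extragradient scheme converges strongly under such errors, but its limit may depend on them. In infinite dimensions this dependence is unavoidable: no deterministic method converges, even weakly, for every such mapping to a fixed point that is unaffected by finitely many errors. The usual limit, the generalized projection of the starting point, can be recovered if the values are compact, if the mappings are relatively nonexpansive, or if a bound for the total error is known.

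*Keywords:* Shrinking projection method, summable errors, multivalued quasi-φ-nonexpansive mapping, pseudomonotone equilibrium problem.
*2020 MSC:* 47H04, 47H09, 47J25.

## 1. Introduction

Throughout, $E\neq\{0\}$ is a real uniformly convex and uniformly smooth Banach space with normalized duality mapping $J$, and
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
For a nonempty closed convex set $C\subset E$ and a bifunction $g$, write
$$EP(g,C)=\{x\in C: g(x,y)\ge0\ \ \forall y\in C\}.$$

Let $T:E\to2^E$ have nonempty values, and put $F(T)=\{x:x\in Tx\}$. We call $T$ *closed* if its graph is norm closed. It is *quasi-φ-nonexpansive* if $F(T)\ne\emptyset$ and $\phi(p,t)\le\phi(p,x)$ whenever $p\in F(T)$ and $t\in Tx$. It is *relatively nonexpansive* if, in addition, $x_n\rightharpoonup x$ and $d(x_n,Tx_n)\to0$ imply $x\in F(T)$.

An advantage of the shrinking projection method of Takahashi, Takeuchi and Kubota [13] is that closedness can replace this last condition; see Qin, Cho and Kang [9]. Harbau [6] combined that method with inertia and the step size of Yang and Liu [17] in order to find a point of
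$$\mathcal F=EP(g,C)\cap\bigcap_{i=1}^NF(T_i).$$
Given $\eta_1>0$ and $\mu\in(0,1)$, the equilibrium step at a point $\theta_n$ is
$$\begin{cases}
y_n=\operatorname{argmin}_{y\in C}\{\eta_ng(\theta_n,y)+\frac12\phi(y,\theta_n)\},\\
\Gamma_n=\{z:\langle z-y_n,J\theta_n-\eta_nw_n-Jy_n\rangle\le0\},\quad w_n\in\partial_2g(\theta_n,y_n),\\
z_n=\operatorname{argmin}_{y\in\Gamma_n}\{\eta_ng(y_n,y)+\frac12\phi(y,\theta_n)\},\\
\eta_{n+1}=\min\Big\{\eta_n,\ \dfrac{\mu(\phi(y_n,\theta_n)+\phi(z_n,y_n))}{2(g(\theta_n,z_n)-g(\theta_n,y_n)-g(y_n,z_n))}\Big\},
\end{cases}\tag{1}$$
where $\eta_{n+1}=\eta_n$ if the denominator is not positive. The scheme of [6] takes $\theta_n=x_n+\alpha_n(x_n-x_{n-1})$, selects arbitrary $t_{n,i}\in T_i\theta_n$, and sets
$$\begin{cases}
u_n=J^{-1}\big(\beta_nJz_n+(1-\beta_n)[\gamma_{n,0}J\theta_n+\sum_{i=1}^N\gamma_{n,i}Jt_{n,i}]\big),\\
C_{n+1}=\{z\in C_n:\phi(z,u_n)\le\phi(z,\theta_n)\},\qquad C_1=E,\\
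x_{n+1}=\Pi_{C_{n+1}}x_0,
\end{cases}\tag{2}$$
where $\Pi$ is the generalized projection.

**Remark 1.1.** Step 3 in the proof of [6, Theorem 3.4] shows only that the half-spaces in (2) contain $\mathcal F$ from some index onwards. An earlier half-space can remove $\mathcal F$ permanently (Example 4.1). This particular accident can be avoided by skipping the cut when $\mu\eta_n>\eta_{n+1}$. A wrong value of $T_i$ gives no such warning.

Other methods are less fragile. Proximal and Mann iterations tolerate summable errors [3, 11], and Halpern-type iterations even keep their limit [16], but their analysis uses demiclosedness. For hybrid methods, Kimura [8] allows errors in the projections, and Reich and Sabach [10] allow perturbations that are known and enter the half-spaces. Uba [14] treats families satisfying the NST condition and a Fejér inequality with vanishing errors.

This leads to our question. *Can any method for closed quasi-φ-nonexpansive multivalued mappings survive unknown errors in the values, even finitely many?*

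We show that strong convergence survives summable errors (Theorem 3.3), whereas in infinite dimensions no deterministic method can keep its limit independent of finitely many errors (Theorem 3.4). For mappings with values in a closed convex set $D$, an error-independent limit is attainable exactly when $D$ is boundedly compact (Corollary 3.6). Theorems 3.5 and 3.7 give additional hypotheses that restore the limit $\Pi_{F(T)}x_0$.

Two ideas come from learning theory. Replacing constraints by accumulated penalties is the device of soft margins [4] and of following the regularized leader [12]. Defeating a method in successive phases goes back to Gold [5] and Blum and Blum [2].

## 2. Preliminaries

The mapping $J$ is homogeneous and uniformly continuous on bounded sets. Hence
$$\omega(s)=\sup\{\|Ja-Jb\|:\|a\|,\|b\|\le1,\ \|a-b\|\le s\},\qquad 0\le s\le1,$$
is nondecreasing and tends to $0$ with $s$. Taking $b=0$ gives $\omega(s)\ge s$. We also have $(\|x\|-\|y\|)^2\le\phi(x,y)\le(\|x\|+\|y\|)^2$ and
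$$\phi(z,y)=\phi(z,x)+\phi(x,y)+2\langle z-x,Jx-Jy\rangle.\tag{3}$$
For a nonempty closed convex set $S$, the point $\Pi_Sx$ minimizes $\phi(\cdot,x)$ over $S$, and by [1]
$$\phi(z,\Pi_Sx)+\phi(\Pi_Sx,x)\le\phi(z,x)\qquad\forall z\in S.\tag{4}$$
A set is *boundedly compact* if its intersections with closed balls are compact.

We assume that $g:E\times E\to\mathbb R$ satisfies:

- (D1) $g(x,x)=0$ for $x\in C$;
- (D2) $g(x,\cdot)$ is convex, lower semicontinuous and subdifferentiable on $E$;
- (D3) $g(x,y)\ge0$ implies $g(y,x)\le0$ for $x,y\in C$;
- (D4) $g$ is continuous on $E\times C$;
- (D5) $g(x,z)\le g(x,y)+g(y,z)+c_1\phi(y,x)+c_2\phi(z,y)$ for all $x,y,z\in E$, with $c_1,c_2>0$.

These are the conditions of [6], with (D5) imposed on $E$ because $\theta_n$ and $z_n$ may leave $C$. In (1), $w_n$ is a subgradient occurring in the optimality condition for $y_n$, so that $C\subset\Gamma_n$. For closed quasi-φ-nonexpansive $T_i$, the set $\mathcal F$ is closed and convex [6, Lemmas 2.5 and 2.6].

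**Lemma 2.1** ([7]). *If one of the sequences $\{a_n\},\{b_n\}$ is bounded and $\phi(a_n,b_n)\to0$, then $a_n-b_n\to0$.*

**Lemma 2.2.** *Let $h\ge0$ be continuous and convex on $E$. Then $\Phi=\phi(\cdot,x_0)+h$ has a unique minimizer $x$, and $\Phi(z)\ge\Phi(x)+\phi(z,x)$ for all $z$.*

*Proof.* The function $\Phi$ is continuous, coercive and strictly convex. Optimality gives $h(z)\ge h(x)-2\langle z-x,Jx-Jx_0\rangle$. Add (3) with $y=x_0$. □

**Lemma 2.3.** *Let $EP(g,C)\ne\emptyset$, and apply (1) to any sequence $\{\theta_n\}$.*

*(a) For all large $n$, $\phi(p,z_n)\le\phi(p,\theta_n)$ for every $p\in EP(g,C)$. If $\eta_1\le\mu/(2\max\{c_1,c_2\})$, then $\eta_n$ is constant and this holds for all $n$.*

*(b) If $\theta_n\to x$ and $z_n\to x$, then $x\in EP(g,C)$.*

*Proof.* Lemmas 3.1–3.3 of [6] do not use the form of $\theta_n$. They state that $\eta_n$ is nonincreasing and at least $\min\{\eta_1,\mu/(2\max\{c_1,c_2\})\}$, and that for $y\in C$ and $p\in EP(g,C)$,
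$$\eta_n\big(g(\theta_n,y)-g(\theta_n,y_n)\big)\ge\langle y-y_n,J\theta_n-Jy_n\rangle,$$
$$\phi(p,z_n)\le\phi(p,\theta_n)-\Big(1-\frac{\mu\eta_n}{\eta_{n+1}}\Big)\big(\phi(y_n,\theta_n)+\phi(z_n,y_n)\big).$$
Since $\eta_n/\eta_{n+1}\to1$, (a) follows. In (b), the second inequality and Lemma 2.1 give $y_n\to x$, so $x\in C$. The first inequality, (D1) and (D4) then give $g(x,y)\ge0$. □

## 3. Main Results

Fix a convex function $\Psi:\mathbb R\to[0,\infty)$ that vanishes exactly on $(-\infty,0]$ and satisfies
$$\Psi(K\omega(s))=O(s)\quad(s\to0)\qquad\text{for every }K>0.\tag{5}$$
In a Hilbert space, $\Psi(r)=r^+=\max\{r,0\}$ will do. In general, put
$$\psi(r)=\inf\big(\{s\in[0,1]:\omega(s)\ge r^2\}\cup\{1\}\big),\qquad \Psi(r)=\int_0^{r^+}\psi(\tau)\,d\tau.$$
The function $\psi$ is positive and nondecreasing on $(0,\infty)$. For small $s$ we have $K\omega(s)\le\sqrt{\omega(s)}\le1$, so $\Psi(K\omega(s))\le\psi(\sqrt{\omega(s)})\le s$.

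For $\theta,t\in E$, define the penalty
$$\ell_{\theta,t}(z)=\Psi\Big(\frac{\phi(z,t)-\phi(z,\theta)}{1+\|t\|}\Big).$$
The argument of $\Psi$ is affine in $z$, so $\ell_{\theta,t}$ is continuous and convex. We propose the following scheme:
$$\begin{cases}
x_1=x_0\in E,\qquad \Phi_1=\phi(\cdot,x_0),\\
\theta_n=x_n+\alpha_n(x_n-x_{n-1}),\\
t_{n,0}=z_n\ \text{ from (1)},\\
t_{n,i}\in E\ \text{ an approximate value of }T_i\text{ at }\theta_n,\quad 1\le i\le N,\\
\Phi_{n+1}=\Phi_n+\sum_i\ell_{\theta_n,t_{n,i}},\\
x_{n+1}=\operatorname{argmin}_E\Phi_{n+1}.
\end{cases}\tag{6}$$

**Lemma 3.1.** *(a) There is a nondecreasing function $K:[1,\infty)\to(0,\infty)$ such that*
$$\ell_{\theta,t}(p)\le K(r)\,d(t,T\theta)$$
*whenever $T$ is quasi-φ-nonexpansive, $p\in F(T)$, $\|p\|\le r$ and $d(t,T\theta)<r$.*

*(b) If $\{\theta_n\}$ is bounded, $a_n-\theta_n\to0$ and $\ell_{\theta_n,t_n}(a_n)\to0$, then $t_n-\theta_n\to0$.*

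*Proof.* (a) Let $t'\in T\theta$ with $e=\|t-t'\|\le r$. Put $R=r(1+\|t\|)$, which bounds both $\|t\|$ and $\|t'\|$. Then
$$\phi(p,t)-\phi(p,\theta)\le\phi(p,t)-\phi(p,t')\le2Re+2rR\,\omega(e/R)\le4rR\,\omega(e/r).$$
Thus $\ell_{\theta,t}(p)\le\Psi(4r^2\omega(e/r))\le K(r)e$, where
$$K(r)=\sup_{0<s\le1}\Psi(4r^2\omega(s))/s$$
is finite by (5). Take the infimum over $t'$.

(b) There are $\varepsilon_n\to0$ with $\phi(a_n,t_n)\le\phi(a_n,\theta_n)+\varepsilon_n(1+\|t_n\|)$. The left side is at least $(\|t_n\|-\|a_n\|)^2$, so $\{t_n\}$ is bounded. Since $\phi(a_n,\theta_n)\to0$, we get $\phi(a_n,t_n)\to0$. Apply Lemma 2.1. □

**Lemma 3.2.** *Let $\theta_n,t_{n,i}$ be arbitrary points, with $i$ in a finite set and $n$ running through a finite or infinite initial segment of $\mathbb N$. Define $\Phi_n,x_n$ by the first line and the last two lines of (6). Put $V_n=\Phi_n(x_n)$ and, for a point $p\in E$, put $\Delta=\sum_{n,i}\ell_{\theta_n,t_{n,i}}(p)$. Then*
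$$V_{n+1}-V_n\ge\phi(x_{n+1},x_n)+\sum_i\ell_{\theta_n,t_{n,i}}(x_{n+1}),\tag{7}$$
$$\phi(x_n,x_0)\le V_n\le\phi(p,x_0)+\Delta-\phi(p,x_n).\tag{8}$$
*If the sequence is infinite and $\Delta<\infty$, then $x_n$ converges strongly to some $\bar x$. If also $\theta_n-x_n\to0$, then $t_{n,i}\to\bar x$ for each $i$.*

*Proof.* Lemma 2.2, applied to $\Phi_n$ with $z=x_{n+1}$ and $z=p$, gives (7) and (8). If $\Delta<\infty$, then $\{x_n\}$ is bounded and $V_n$ increases to a finite limit. For $m>n$,
$$\phi(x_m,x_n)\le\Phi_n(x_m)-V_n\le V_m-V_n,$$
so $\{x_n\}$ is Cauchy by Lemma 2.1. The last assertion follows from (7) and Lemma 3.1(b) with $a_n=x_{n+1}$. □

**Theorem 3.3.** *Let $g$ satisfy (D1)–(D5), let $T_1,\dots,T_N$ be closed quasi-φ-nonexpansive multivalued mappings, and suppose $\mathcal F\ne\emptyset$. Let $\eta_1>0$ be arbitrary, let $\{\alpha_n\}$ be bounded, and assume*
$$\sum_{n=1}^\infty\sum_{i=1}^Nd(t_{n,i},T_i\theta_n)<\infty.$$
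*Then the sequence generated by (6) converges strongly to a point $\bar x\in\mathcal F$. With $p=\Pi_{\mathcal F}x_0$,*
$$\phi(p,\bar x)\le\Delta:=\sum_{n=1}^\infty\sum_{i=0}^N\ell_{\theta_n,t_{n,i}}(p)<\infty.\tag{9}$$
*In particular, $\bar x=p$ if the values are exact and $\eta_1\le\mu/(2\max\{c_1,c_2\})$.*

*Proof.* **Step 1: convergence.** By Lemma 2.3(a), only finitely many terms of $\Delta$ with $i=0$ are nonzero. The other terms have a finite sum by Lemma 3.1(a). Lemma 3.2 gives $x_n\to\bar x$. As $\{\alpha_n\}$ is bounded, $\theta_n\to\bar x$, and therefore $t_{n,i}\to\bar x$ for $0\le i\le N$.

**Step 2: $\bar x\in\mathcal F$.** For $i\ge1$ there are $t'_{n,i}\in T_i\theta_n$ with $t'_{n,i}-t_{n,i}\to0$. Closedness gives $\bar x\in T_i\bar x$. For $i=0$, Lemma 2.3(b) gives $\bar x\in EP(g,C)$.

**Step 3: the estimate.** Passing to the limit in (8), we obtain
$$\phi(p,\bar x)\le\phi(p,x_0)-\phi(\bar x,x_0)+\Delta\le\Delta.$$
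Under the last hypotheses of the theorem, $\Delta=0$. □

We next show that the dependence of $\bar x$ on the errors cannot be removed by a better scheme. From now on there is no equilibrium problem, which corresponds to $g=0$ and $C=E$.

A *method* is a deterministic rule that chooses a query $\theta_n\in E$ as a function of the previous answers $t_1,\dots,t_{n-1}\in E$, and an output $x_n\in E$ as a function of $t_1,\dots,t_n$. These functions are arbitrary: there is no requirement of continuity, computability or bounded memory. They do not depend on the mapping $T$.

A sequence of answers is a *run*. Its *errors* for $T$ are the numbers $d(t_n,T\theta_n)$. The run is *exact* if $t_n\in T\theta_n$ for all $n$, and it has *finitely many errors* if this holds for all large $n$. For a nonempty closed convex set $D\subset E$, let $\mathcal T(D)$ be the class of closed quasi-φ-nonexpansive mappings on $E$ whose values are subsets of $D$.

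**Theorem 3.4.** *Suppose that $D$ is not boundedly compact. Then there do not exist a method and a choice of points $s(T)\in F(T)$ such that $x_n\rightharpoonup s(T)$ for every $T\in\mathcal T(D)$ and every run with finitely many errors for $T$.*

*Proof.* Suppose that they exist. We construct a mapping in $\mathcal T(D)$ with a unique fixed point, and an exact run on which the method fails.

**Step 1: a countable set of queries.** Replace $D$ by the closed convex hull of a bounded sequence in $D$ with no convergent subsequence. Then $D$ is bounded, separable and not compact. Every nonempty relatively open subset of $D$ contains a homothetic copy of $D$, so it is not relatively compact. Hence compact subsets of $D$ are nowhere dense in $D$. By Baire's theorem,

$(*)$ countably many compact sets cannot cover a nonempty relatively open subset of $D$.

Fix a countable dense set $D_0\subset D$. Let $Q$ be the set of all queries that the method can make when all previous answers lie in $D_0$. This set is countable.

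**Step 2: test mappings.** For a closed segment $S\subset D$, put
$$T_Sx=\big\{t\in D:\ d(t,S)\le\tfrac12d(x,S),\quad \phi(z,t)\le\phi(z,x)\ \ \forall z\in S\big\}.$$
By (4), $\Pi_Sx\in T_Sx$. The graph is closed, and $x\in T_Sx$ exactly when $x\in S$. So $T_S\in\mathcal T(D)$.

Let $x\notin S$. At $t=\Pi_Sx$ the first defining inequality is strict. The others hold with the positive margin $\phi(\Pi_Sx,x)$, uniformly in $z\in S$. Since $J$ is continuous and $S$ is bounded, $T_Sx$ contains a relative neighbourhood of $\Pi_Sx$ in $D$. Consequently,
$$\text{if }x\notin S,\text{ then }D_0\cap T_Sx\text{ contains points arbitrarily close to }S.\tag{10}$$

**Step 3: a family of segments with a common endpoint.** We find $p\in D$, $\xi\in E^*$ and a sequence $\{q_j\}\subset D$ with no convergent subsequence, such that the segments $S_j=[p,q_j]$ satisfy
$$S_j\cap Q=\emptyset,\qquad\langle s(T_{S_j})-p,\xi\rangle>1.\tag{11}$$

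Choose $\xi\in E^*$ and $c\in\mathbb R$ so that both
$$U_-=\{x\in D:\langle x,\xi\rangle<c-1\}\quad\text{and}\quad U_+=\{x\in D:\langle x,\xi\rangle>c+1\}$$
are nonempty. For $a\in U_-$, let
$$L(a)=\{b\in U_+:[a,b]\cap Q=\emptyset,\ \ \langle s(T_{[a,b]}),\xi\rangle\ge c\}.$$
If some $L(a)$ is not relatively compact, take $p=a$ and choose the $q_j$ in $L(a)$.

Otherwise every $\overline{L(a)}$ is compact. By $(*)$, the set $U_-\setminus Q$ is not relatively compact, so it contains a sequence $\{q_j\}$ with no convergent subsequence. There are countably many lines joining some $q_j$ to a point of $Q$, and each meets $D$ in a compact set. By $(*)$, there is $p\in U_+$ outside these lines and outside all the sets $\overline{L(q_j)}$. Then $[q_j,p]$ misses $Q$. Since $p\notin L(q_j)$, we have $\langle s(T_{[q_j,p]}),\xi\rangle<c$. Replacing $\xi$ by $-\xi$ gives (11).

**Step 4: the run.** We answer in phases $j=1,2,\dots$, always with points of $D_0$. Each query therefore lies in $Q$, and so outside every $S_j$. During phase $j$, use (10) to choose
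$$t_n\in D_0\cap T_{S_j}\theta_n,\qquad d(t_n,S_j)\le1/n.$$
End the phase at its first index $n$ with $\langle x_n-p,\xi\rangle>1$.

If phase $j$ never ended, the run would have finitely many errors for $T_{S_j}$. We would then have $x_n\rightharpoonup s(T_{S_j})$, and (11) would force the phase to end. Thus every phase ends, and
$$\langle x_n-p,\xi\rangle>1\quad\text{for infinitely many }n.\tag{12}$$

**Step 5: this run is exact for a member of $\mathcal T(D)$.** Define
$$Tx=\{p\}\cup\{t_n:\theta_n=x\}.$$
Let $j(n)$ be the phase containing $n$. As $\theta_n\notin S_{j(n)}$, we have $t_n\ne\theta_n$, so $F(T)=\{p\}$. As $p\in S_{j(n)}$, we have $\phi(p,t_n)\le\phi(p,\theta_n)$. Hence $T$ is quasi-φ-nonexpansive.

To prove closedness, write
$$t_n=p+\lambda_n(q_{j(n)}-p)+o(1),\qquad\lambda_n\in[0,1].$$
Suppose that a subsequence of $\{t_n\}$ converges. We may assume $\lambda_n\to\lambda$ along it. If $\lambda>0$, then $q_{j(n)}$ converges along it, which is impossible because $j(n)\to\infty$. So $\lambda=0$ and the limit is $p$. Every cluster point of the sequence $\{(\theta_n,t_n)\}$ therefore lies in $E\times\{p\}$, and the graph of $T$ is closed.

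Thus $T\in\mathcal T(D)$, the run is exact for $T$, and $s(T)=p$. This contradicts (12). □

For compact values, the limit can be recovered by restarting. In round $m=1,2,\dots$, set $\Phi_1^m=\phi(\cdot,x_0)$ and $x_1^m=x_0$. For $k=1,\dots,m$, let
$$\begin{cases}
\theta_k^m=\theta_k^l\ \text{ for the least }l\in[k,m)\text{ with }\|\theta_k^l-x_k^m\|\le1/k,\\
\theta_k^m=x_k^m\ \text{ if there is no such }l,\\
t^m_{k,i}\ \text{ an approximate value of }T_i\text{ at }\theta_k^m,\\
\Phi^m_{k+1}=\Phi^m_k+\sum_{i=1}^N\ell_{\theta^m_k,t^m_{k,i}},\qquad x^m_{k+1}=\operatorname{argmin}_E\Phi^m_{k+1}.
\end{cases}\tag{13}$$
Old query points are reused, but the values are always requested again.

**Theorem 3.5.** *Let $T_1,\dots,T_N$ be closed quasi-φ-nonexpansive mappings with $F=\bigcap_iF(T_i)\ne\emptyset$. Assume either that all have compact values, or that all are relatively nonexpansive. If $\sum_{m,k,i}d(t^m_{k,i},T_i\theta^m_k)<\infty$, then $x^m_{m+1}\to\Pi_Fx_0$.*

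*Proof.* Put $p=\Pi_Fx_0$, and let $V_k^m$ and $\Delta_m$ be the quantities of Lemma 3.2 for round $m$. Lemma 3.1(a) gives $\Delta_m\to0$. By (8), all the $x_k^m$ lie in one bounded set. By (8) and Lemma 2.1, it suffices to prove
$$\liminf_{m\to\infty}V^m_{m+1}\ge\phi(p,x_0).\tag{14}$$

**Step 1: compactness at each level.** Suppose the values are compact. We show by induction on $k$ that $\{x_k^m\}_m$ is relatively compact, $\{\theta_k^m\}_m$ is finite, and each $\{t^m_{k,i}\}_m$ is relatively compact.

The first assertion is trivial for $k=1$, and it implies the other two at the same level. Indeed, the distinct points among the $\theta_k^m$ belong to $\{x_k^m\}_m$ and are more than $1/k$ apart, so they are finite in number. The distance from $t^m_{k,i}$ to the compact set $\bigcup_lT_i\theta_k^l$ tends to zero.

Now assume the assertions up to level $k$. Any increasing sequence of rounds has a subsequence along which all queries and answers at levels $1,\dots,k$ converge. Along it, $\Phi^m_{k+1}$ converges uniformly on bounded sets to a function $\Phi$ of the form in Lemma 2.2. If $x$ minimizes $\Phi$, then
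$$\phi(x^m_{k+1},x)\le\Phi(x^m_{k+1})-\Phi(x)\le\Phi^m_{k+1}(x^m_{k+1})-\Phi^m_{k+1}(x)+o(1)\le o(1).$$
So $x^m_{k+1}\to x$ and $V^m_{k+1}\to\Phi(x)$ along the subsequence. This completes the induction.

**Step 2: a limiting exact run.** Take a sequence of rounds realizing the lower limit in (14). By Step 1 and a diagonal argument, we may assume that, for each $k$, the points $\theta_k^m$ are eventually equal to some $\theta_k$, and $t^m_{k,i}\to t_{k,i}$. Then $t_{k,i}\in T_i\theta_k$.

Let $x_k,V_k$ be generated from these limiting data as in Lemma 3.2. Step 1 gives $x_k^m\to x_k$ and $V_k^m\to V_k$, so $\|\theta_k-x_k\|\le1/k$. For the limiting data, $\Delta=0$. Lemma 3.2 and closedness therefore give $x_k\to\bar x\in F$, whence
$$\lim_kV_k\ge\phi(\bar x,x_0)\ge\phi(p,x_0).$$
Since $V^m_{m+1}\ge V_k^m$ for $m\ge k$, (14) follows.

**Step 3: relatively nonexpansive mappings.** The numbers $V_k^m$ are uniformly bounded and nondecreasing in $k$. Choose $k_m\in[m/2,m]$ with $V^m_{k_m+1}-V^m_{k_m}\to0$. By (7) and Lemmas 2.1 and 3.1(b),
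$$d(\theta^m_{k_m},T_i\theta^m_{k_m})\to0\qquad(1\le i\le N).$$
Thus every weak cluster point of $\{x^m_{k_m}\}$ lies in $F$. Now $V^m_{m+1}\ge\phi(x^m_{k_m},x_0)$, and $\phi(\cdot,x_0)$ is weakly lower semicontinuous. This proves (14). □

**Corollary 3.6.** *For a nonempty closed convex set $D\subset E$, the following are equivalent.*

1. *$D$ is boundedly compact.*
2. *For each $x_0\in E$, some method converges strongly to $\Pi_{F(T)}x_0$ for all $T\in\mathcal T(D)$ and all runs with summable errors.*
3. *Some method converges weakly to a fixed point depending only on $T$, for all $T\in\mathcal T(D)$ and all runs with finitely many errors.*

*For $D=E$, these statements hold if and only if $\dim E<\infty$.*

*Proof.* The values of $T\in\mathcal T(D)$ are closed and bounded. Under (1) they are compact, so (2) follows from Theorem 3.5 by reporting the result of the last completed round. Clearly (2) implies (3), and (3) implies (1) by Theorem 3.4. □

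The obstruction also disappears when a bound for the total error is available, however large. Bounds for the individual errors are not needed.

**Theorem 3.7.** *For each $x_0\in E$ and $B>0$, some method converges strongly to $\Pi_{F(T)}x_0$ for every $T\in\mathcal T(E)$ and every run whose errors have sum at most $B$.*

*Proof.* For $j=1,2,\dots$, run a copy of (6) with $\alpha_n=0$ and with $\Psi/j$ in place of $\Psi$. Denote its iterates and minimum values by $x_n^j$ and $V_n^j$. At stage $n$, advance the first $n$ copies to index $n$. With $K$ the function of Lemma 3.1 for $\Psi$, put
$$r_n=1+B+\|x_n^1\|+2\|x_0\|,\qquad G_n=BK(r_n).$$
Output $X_n=x_n^j$, where $j\le n$ is the least maximizer of $V_n^j-G_n/j$.

Let $p=\Pi_{F(T)}x_0$. By Theorem 3.3, copy $i$ converges to some $\bar x^i\in F(T)$, so $\lim_nV_n^i\ge\phi(p,x_0)$. Moreover, $\phi(p,x_0)\le\phi(\bar x^1,x_0)$ implies $\|p\|\le\|\bar x^1\|+2\|x_0\|$. Hence $\{G_n\}$ is bounded, and $r_n>\|p\|$ for large $n$.

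Fix $i$. For large $n$, Lemma 3.1(a), (8) and the choice of $j$ give
$$\phi(p,X_n)\le\phi(p,x_0)+G_n/j-V_n^j\le\phi(p,x_0)+G_n/i-V_n^i .$$
Thus $\limsup_n\phi(p,X_n)\le\sup_nG_n/i$. Let $i\to\infty$ and apply Lemma 2.1. □

In a Hilbert space, where $\Pi_S$ is the metric projection $P_S$, the obstruction under summable errors already occurs for nonexpansive mappings with convex values.

**Theorem 3.8.** *Let $H$ be an infinite-dimensional Hilbert space and $x_0\in H$. Suppose a method converges weakly to $P_Sx_0$ for every closed segment $S$ and every run with summable errors for the mapping $P_S$. Then there are $p\in H$ and $T\in\mathcal T(H)$ such that:*

1. *the values of $T$ are closed balls, and $T$ is nonexpansive in the Hausdorff metric;*
2. *$F(T)=\{p\}$ and $Tp=\{p\}$;*
3. *on some exact run for $T$, the method does not converge weakly to $p$.*

*Proof.* Take an orthonormal sequence $v_0,v_1,\dots$, and translate the coordinates so that $x_0=v_0$. Let $p=0$ and $S_j=[0,v_0+v_j]$ for $j\ge1$. Then $\langle P_{S_j}x_0,v_0\rangle=1/2$.

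In phase $j$, answer with $t_n=(1-2^{-n})P_{S_j}\theta_n$. End the phase at its first index with $\langle x_n,v_0\rangle>1/4$. An endless phase would give a run with summable errors for $P_{S_j}$, so every phase ends. Hence $x_n$ does not converge weakly to $0$.

Let $j(n)$ be the phase containing $n$, and put
$$\rho(x)=\sup_n(1-2^{-n})\|P_{S_{j(n)}}x\|,\qquad Tx=\{t:\|t\|\le\rho(x)\}.$$
The run is exact for $T$. The function $\rho$ is $1$-Lipschitz and $\rho(0)=0$, so $T$ is closed and Hausdorff nonexpansive, and $T0=\{0\}$.

For $x\ne0$, each term in the supremum is less than $\|x\|$. Since $\|P_{S_j}x\|\le|\langle x,v_0+v_j\rangle|/\sqrt2$ and $j(n)\to\infty$, the upper limit of these terms is at most $\|x\|/\sqrt2$. Therefore $\rho(x)<\|x\|$. It follows that $F(T)=\{0\}$ and $T\in\mathcal T(H)$. □

**Remark 3.9.** The hypothesis of Theorem 3.8 holds for (13). It also holds for the Halpern iteration $x_{n+1}=(x_0+nt_n)/(n+1)$ with $\theta_n=x_n$. Indeed, the exact iteration converges to $P_Sx_0$ by [15], and summable errors $e_k$ displace it by at most $(n+1)^{-1}\sum_{k\le n}ke_k\to0$. Theorem 3.8 also shows that, on an infinite-dimensional Hilbert space, no single method has the convergence properties of both Theorems 3.3 and 3.5.

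**Remark 3.10.** The compact-valued case of Theorem 3.5 can include the equilibrium problem. Take $\eta_1\le\mu/(2\max\{c_1,c_2\})$, and fix one admissible subgradient in (1) for each $\theta$. By Lemma 2.3, $\theta\mapsto z$ is a single-valued quasi-φ-nonexpansive mapping with fixed point set $EP(g,C)$. Add it to the family, and use Lemma 2.3(b) in place of closedness in Step 2. If $\mathcal F\ne\emptyset$, the limit is then $\Pi_{\mathcal F}x_0$.

## 4. Examples

In this section $E=C=\mathbb R$ and $\Psi(r)=r^+$.

**Example 4.1 (one false half-space).** Let $g(x,y)=x(y-x)$, let $N=1$, and let $T_1$ be the identity. Conditions (D1)–(D5) hold with $c_1=c_2=1/2$, and $\mathcal F=\{0\}$. Take $x_0=x_1=1$, $\eta_1=2$ and $\mu=2/5$. Formula (1) gives
$$y_n=(1-\eta_n)\theta_n,\qquad z_n=(1-\eta_n+\eta_n^2)\theta_n,\qquad\eta_n=\tfrac12\ \ (n\ge2).$$
In (2) we get $z_1=3$, $u_1=1+2\beta_1$ and $C_2=[1+\beta_1,\infty)$. So (2) cannot converge to $0$, although every later half-space contains $0$.

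In (6), the false half-space contributes only the penalty $(2-z)^+$. With $\alpha_n=0$ we obtain $x_2=3/2$ and $x_3=45/34$, and Theorem 3.3 gives $x_n\to0$.

**Example 4.2 (the limit moves).** Let $g=0$, let $T_1$ be the identity, and take $x_0=0$. Suppose $t_{1,1}=e\in(0,1]$ and all later values are exact. For $n\ge2$,
$$\Phi_n(z)=z^2+\frac{e(e-2z)^+}{1+e},\qquad x_n=\frac e2 .$$
Here $p=0$, $\phi(p,\bar x)=e^2/4$ and $\Delta=e^2/(1+e)$. Thus (9) is sharp up to a constant factor.

**Example 4.3 (errors that merely tend to zero).** Suppose a method converged to a fixed point of every nonexpansive mapping $\mathbb R\to[0,1]$ whenever the errors tend to zero. Let $b_j$ be alternately $0$ and $1$. In phase $j$, answer with the contraction $(1-2^{-j})P_{[0,1]}+2^{-j}b_j$, whose only fixed point is $b_j$, until $|x_n-b_j|<1/4$. Every phase ends, so the outputs diverge. Yet the errors for $P_{[0,1]}$ tend to zero, a contradiction. Hence summability in Theorems 3.3 and 3.5 cannot be replaced by convergence to zero.

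## 5. Conclusion

For closed quasi-φ-nonexpansive multivalued mappings on a uniformly convex and uniformly smooth space, replacing the half-spaces of the hybrid method by penalties gives strong convergence under unknown summable errors. A deterministic method whose limit is independent of the errors and selections exists for this whole class exactly when the space is finite-dimensional. In every dimension, the generalized projection of the starting point can be recovered for compact values, for relatively nonexpansive mappings, or from a known bound on the total error.

## References

[1] Y.I. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, 1996, 15–50.

[2] L. Blum and M. Blum, Toward a mathematical theory of inductive inference, Inform. Control 28 (1975), 125–155.

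[3] P.L. Combettes, Quasi-Fejérian analysis of some optimization algorithms, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, 115–152.

[4] C. Cortes and V. Vapnik, Support-vector networks, Mach. Learn. 20 (1995), 273–297.

[5] E.M. Gold, Language identification in the limit, Inform. Control 10 (1967), 447–474.

[6] M.H. Harbau, Inertial hybrid self-adaptive subgradient extragradient method for fixed point of quasi-φ-nonexpansive multivalued mappings and equilibrium problem, Adv. Theory Nonlinear Anal. Appl. 5 (2021), 507–522.

[7] S. Kamimura and W. Takahashi, Strong convergence of a proximal-type algorithm in a Banach space, SIAM J. Optim. 13 (2002), 938–945.

[8] Y. Kimura, Approximation of a common fixed point of a finite family of nonexpansive mappings with nonsummable errors in a Hilbert space, J. Nonlinear Convex Anal. 15 (2014), 429–436.

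[9] X. Qin, Y.J. Cho and S.M. Kang, Convergence theorems of common elements for equilibrium problems and fixed point problems in Banach spaces, J. Comput. Appl. Math. 225 (2009), 20–30.

[10] S. Reich and S. Sabach, Three strong convergence theorems regarding iterative methods for solving equilibrium problems in reflexive Banach spaces, Contemp. Math. 568 (2012), 225–240.

[11] R.T. Rockafellar, Monotone operators and the proximal point algorithm, SIAM J. Control Optim. 14 (1976), 877–898.

[12] S. Shalev-Shwartz, Online learning and online convex optimization, Found. Trends Mach. Learn. 4 (2012), 107–194.

[13] W. Takahashi, Y. Takeuchi and R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008), 276–286.

[14] M.O. Uba, Perturbation-resilient inertial Krasnosel'skii-type hybrid retractions for generalized nonexpansive mappings, arXiv:2606.00528 (2026).

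[15] R. Wittmann, Approximation of fixed points of nonexpansive mappings, Arch. Math. 58 (1992), 486–491.

[16] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002), 240–256.

[17] J. Yang and H. Liu, The subgradient extragradient method extended to pseudomonotone equilibrium problems and fixed point problems in Hilbert space, Optim. Lett. (2019), doi:10.1007/s11590-019-01474-1.
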